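\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\X}{\mathfrak{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbf{1}}

\title{A Short Proof of Completeness for the Identification of\\
Conditional Path-Specific Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Malinsky, Shpitser and Richardson showed that a conditional path-specific
distribution is identified exactly when a certain joint distribution is: the
one obtained after exchanging as many conditioning variables as possible for
interventions. Their proof starts from two separate non-identification
theorems, for hedges and for recanting districts, and extends each
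counterexample along a back-door path by a case analysis and an induction. In
this paper we give a short direct proof. A single binary model is perturbed in
two ways. The perturbations agree on the observed data, but only one of them
survives the intervention. Hedges and recanting districts differ only in the
formula for the second perturbation. No earlier completeness theorem is used.
The counterexamples are strictly positive, exist for all finite state spaces
with at least two values, and disagree on every value of the query.
\end{abstract}

\section{Introduction}

Path-specific effects (PSEs) describe what would happen if a treatment took one
value along some causal pathways and another value along the rest. In mediation
analysis one often wants such an effect within a subpopulation, which leads to
a conditional distribution of nested potential outcomes. Malinsky, Shpitser and
Richardson \cite{msr} determined when this distribution is a function of the
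observed data in a model with hidden variables. Their algorithm, PS-IDC,
generalizes the IDC algorithm of Shpitser and Pearl \cite{idc}. It applies
Rule~2 of their potential outcomes calculus as often as possible and then tries
to identify the remaining joint distribution. Their main result
\cite[Theorems 2 and 3]{msr} is that nothing is lost in this reduction.

The difficult direction requires two models with the same observed distribution
and different conditional effects. The proof in \cite{msr} takes the
counterexamples known for hedges \cite{id} and for recanting districts
\cite{recant} and extends them along a back-door path to an outcome. For each
obstruction there are three base cases, some of which restart the argument with
a smaller conditioning set. An induction along the path follows, with a
separate calculation at colliders. Path inductions of this kind also appear in
\cite{idc,srr}. Correa, Lee and Bareinboim \cite{correa} treat more general
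counterfactuals by a reduction to their unconditional completeness theorem.
Kivva, Etesami and Kiyavash \cite{kivva} stress that counterexamples should be
strictly positive, which deterministic parity models are not. They give such
counterexamples for ordinary interventions, through a case analysis that again
builds on the unconditional theorem. For recent work on constructing positive
counterexamples, see \cite{karvanen,ctfmec}.

We reverse the order of construction. First we build a model in which the
parity of the noise terms in the offending district is visible from the
outcomes and conditioning variables together, but not from the conditioning
variables alone. Then we bias this parity in two ways that cannot be told apart
in the observed data. The second step works for any positive binary model, so
we never need to ask how a hedge meets a back-door path. This is what removes
the case analysis and the induction. Taking the conditioning set to be empty
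also proves the two unconditional non-identification theorems.

Several ingredients are borrowed. The identification step is that of Tian and
Pearl \cite{tianpearl}. The cancellation of factors in a conditional effect
goes back to Tian \cite{tian}, and our set $C$ below is a union of ancestral
components in the sense of \cite{correa}. Parity counterexamples come from
\cite{id,recant}. Our perturbation is close to Evans's analysis of hidden
variable models near the uniform distribution \cite{evans}, where a child is
likewise used to cancel the contribution of its parent. We need an exact
version around a non-uniform model. Hiding a parity with keys shared between
neighbors is the idea of Chaum's dining cryptographers protocol \cite{chaum}.

Sections~\ref{sec:models} and \ref{sec:pse} fix notation and prove the two
known facts needed for the easy direction. Section~\ref{sec:signs} contains the
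construction. Section~\ref{sec:main} deduces the theorem and the completeness
of PS-IDC.

\section{Causal Models, Graphs and Kernels}\label{sec:models}

Let $\G$ be an acyclic directed mixed graph with vertex set $V$ and a fixed
topological order. Vertex $i$ carries a variable $V_i$ with a finite state
space $\X_i$, where $|\X_i|\ge 2$. We use the same symbol for a set of vertices
and for its variables. The \emph{districts} of $T\subseteq V$ are the
components of the graph formed by $T$ and the bidirected edges inside $T$. We
call $T$ \emph{bidirected-connected} if it has exactly one district.

A (functional) \emph{model} for $\G$ consists of structural equations
$V_i=f_i(V_{\mathrm{Pa}_i},U_i,\epsilon_i)$, where $U_i$ lists the hidden
variables read by $i$. The hidden variables and the errors $\epsilon_i$ are
mutually independent, and two vertices may read the same hidden variable only
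if a bidirected edge joins them.\footnote{A functional model for a hidden
variable DAG with latent projection $\G$ takes this form once the hidden
equations are substituted out. Conversely, our counterexamples use only hidden
signs shared by two vertices. They can be realized in every such DAG, by
letting its hidden vertices generate and relay values.}
As usual, we consider models with $p(V)>0$. A quantity is \emph{identified} if
any two such models with the same $p(V)$ agree on it wherever it is defined in
both.

It is convenient to give each directed edge its own value. Let $x$ assign a
value $x_e\in\X_j$ to every edge $e=(j\to i)$, and let $x_i$ list the values on
the edges into $i$. We call $(x_i,u_i)$ the \emph{inputs} of $i$. The
\emph{mechanism} $p_i=p_i(v_i\mid x_i,u_i)$ is the distribution of
$f_i(x_i,u_i,\epsilon_i)$. Any choice of mechanisms can be realized by
structural equations. For $T\subseteq V$ define the kernel
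\[
 q_T(v_T\mid x)=\E\prod_{i\in T}p_i(v_i\mid x_i,U_i).
\]
Since the hidden variables are independent,
\begin{equation}\label{eq:factor}
 q_{T\cup T'}=q_T\,q_{T'}
 \quad\text{if $T,T'$ are disjoint and no bidirected edge joins them.}
\end{equation}
Let $x(v)$ put the value $v_j$ on every edge out of $j$, and write
$Q_T(v)=q_T(v_T\mid x(v))$. The observed distribution is $p(v)=Q_V(v)$.

Let $D$ be bidirected-connected. A \emph{hedge} over $D$ is a
bidirected-connected set $F\supsetneq D$ such that every vertex of
$F\setminus D$ has a child in $F$. This is a vertex-set version of the notion
in \cite{id}.

\begin{prop}[district identification \cite{tianpearl}]\label{prop:tian}
If $D$ is bidirected-connected and has no hedge, then $Q_D$ is identified.
\end{prop}
\begin{proof}
Note that $Q_T\ge Q_V>0$ for all $T$. Suppose $Q_F$ is identified. If $i\in F$
has no child in $F$, then $Q_{F\setminus\{i\}}=\sum_{v_i}Q_F$ is identified.
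Repeating this identifies the kernels of the initial segments $F_{\le i}$ and
$F_{<i}$. Hence $Q_B$ is identified for every district $B$ of $F$, since by
\eqref{eq:factor} the product $\prod_{i\in B}Q_{F_{\le i}}/Q_{F_{<i}}$
telescopes to $Q_B$. Now start from $F=V$. As long as $F$ can be made smaller,
delete a vertex of $F\setminus D$ with no child in $F$, or replace $F$ by its
district containing $D$. The final set is either $D$ or a hedge over $D$.
\end{proof}

\section{Path-Specific Effects and Edge Interventions}\label{sec:pse}

Fix treatments $A\subseteq V$, values $a,a'$ for them, and a set $\pi$ of
proper causal paths. The theorem of \cite{msr} concerns edge consistent
counterfactuals $V(\pi,a,a')$. These are specified by an assignment $a^\pi$ of
values to the edges out of $A$. An edge receives the value of its tail in $a$
if it begins a path in $\pi$, and the value in $a'$ otherwise. The potential
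outcomes $V(a^\pi)$ are computed by recursive substitution, with each equation
reading these values in place of its parents in $A$. Our arguments allow any
assignment of values to these edges.

In \cite{msr} this is expressed by an extended graph $\G^e$, in which a
deterministic copy of the treatment is inserted in each edge out of $A$, and
$a^\pi$ is an ordinary intervention on the copies. The models for $\G$ and
$\G^e$ have the same equations $f_i$, and their observed distributions
determine each other. Identification therefore means the same thing in both,
and we work in $\G$.

Let $x^\pi(v)$ agree with $a^\pi$ on the edges out of $A$ and with $x(v)$
elsewhere. We have $V(a^\pi)=v$ exactly when
$f_i(x_i^\pi(v),U_i,\epsilon_i)=v_i$ for all $i$, an event of probability
$q_V(v\mid x^\pi(v))$. Suppose that every directed edge entering $T$ from
outside is intervened on. Summing out $V\setminus T$ in reverse topological
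order then gives
\begin{equation}\label{eq:g}
 p(T(a^\pi)=v_T)=q_T(v_T\mid x^\pi(v)).
\end{equation}

Now fix disjoint sets $Y\neq\emptyset$ and $W$ in $V\setminus A$. (The
treatments themselves are constants in $V(\pi,a,a')$.) Write
\[
 P(y,w)=p(Y(a^\pi)=y,\ W(a^\pi)=w),
\]
so that the target is $P(y\mid w)$. Call $Z'\subseteq W$ \emph{exchangeable}
if, in every model and for every $w$ with $P(w)>0$,
\begin{equation}\label{eq:exchange}
 P(y\mid w)=p\bigl(Y(a^\pi,z')=y \bigm| (W\setminus Z')(a^\pi,z')
 =w_{W\setminus Z'}\bigr),\qquad z'=w_{Z'}.
\end{equation}

Delete from $\G$ all directed edges out of $A\cup W$. Let $S$ be the set of
ancestors of $Y\cup W$ in the resulting graph, and let $\G^\circ$ be the
subgraph of that graph induced by $S$. Thus
$Y\cup W\subseteq S\subseteq V\setminus A$. Let $C$ be the union of those
connected components of $\G^\circ$, using edges of both kinds, that meet $Y$.
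Put
\[
 Z=W\setminus C .
\]
Every district of $C$ is also a district of $S$. Following \cite{recant}, we
call a district \emph{recanting} if $a^\pi$ gives different values to two edges
that enter it from the same treatment.

\begin{prop}[cancellation]\label{prop:cancel}
The set $Z$ is exchangeable, and
\begin{equation}\label{eq:joint}
 p\bigl(Y(a^\pi,z),(W\setminus Z)(a^\pi,z)\bigr)
 =\sum_{v_{C\setminus(Y\cup W)}}\ \prod_{D\text{ district of }C}
 q_D(v_D\mid x^\pi(v)),\qquad v_Z=z .
\end{equation}
\end{prop}
\begin{proof}
Directed edges entering $C$ from outside start in $A\cup Z$. So
\eqref{eq:joint} follows from \eqref{eq:factor} and from \eqref{eq:g} applied
to the intervention $(a^\pi,z)$. Directed edges entering $S$ from outside start
in $A$, so
\begin{equation}\label{eq:P}
 P(y,w)=\sum_{v_{S\setminus(Y\cup W)}}q_S(v_S\mid x^\pi(v)).
\end{equation}
Here $q_S=q_C\,q_{S\setminus C}$, and the two factors share only coordinates in
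$W$. Thus $P(y,w)$ equals \eqref{eq:joint} times a function of $w$ alone, which
cancels on conditioning.
\end{proof}

\section{Sign Models and Their Perturbations}\label{sec:signs}

A \emph{sign model} is a model in which the observed variables and the finitely
many hidden variables take values in $\{-1,1\}$, and all mechanisms are
strictly positive. A random sign is \emph{fair} if its mean is zero. We write
$\chi_T(v)=\prod_{i\in T}v_i$.

It is enough to find counterexamples among sign models. For other state spaces,
choose surjections $\phi_i:\X_i\to\{-1,1\}$. Let each vertex read its parents
through these maps, generate a sign, and output a uniform element of the
preimage of that sign. This multiplies each of $p(v)$, $P(y,w)$ and $P(w)$ by a
positive constant that does not depend on the model. When a recanting district
is under consideration, we choose the maps so that its two conflicting values
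receive different signs.

The first proposition says that the vertices of a bidirected-connected set can
act together on all their inputs, in a way that is invisible on any set that
omits one of them.

\begin{prop}[perturbation]\label{prop:perturb}
Let $\M$ be a sign model, $F$ a bidirected-connected set, and $h$ any real
function of the inputs of the vertices in $F$. For every sufficiently small
$t>0$ there is a sign model $\M[F,h]$, with the same mechanisms outside $F$,
whose kernels are
\begin{equation}\label{eq:perturb}
 \tilde q_T=
 \begin{cases}
  q_T+t\,\E\bigl[\chi_F(v)\,h\prod_{i\in T\setminus F}p_i\bigr]
     &\text{if }F\subseteq T,\\[2pt]
  q_T&\text{otherwise.}
 \end{cases}
\end{equation}
\end{prop}
\begin{proof}
Expanding in indicator functions, write $h$ as a finite sum
$\sum_\lambda\prod_{i\in F}h_{i\lambda}(x_i,u_i)$. Fix a bidirected spanning
tree of $F$. For each $\lambda$, place a new independent fair hidden sign on
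each tree edge, and let $s_{i\lambda}$ be the product of these signs over the
tree edges at $i$. For $J\subseteq F$, the product
$\prod_{i\in J}s_{i\lambda}$ equals $1$ if $J$ is $\emptyset$ or $F$. Otherwise
it has mean zero, because some tree edge has exactly one end in $J$.

For $i\in F$, replace $p_i$ by
\[
 p_i+t^{1/|F|}\,v_i\sum_\lambda s_{i\lambda}h_{i\lambda}(x_i,u_i).
\]
This sums to one over $v_i$ and is positive for small $t$. Expand the product
of the mechanisms over $T$ and average over the new signs. A term survives only
if each $\lambda$ is chosen by all of $F$ or by none of $F$. What remains is
\eqref{eq:perturb}.
\end{proof}

The second proposition provides a model in which a perturbation on a given
subset of $C$ changes the target.

\begin{prop}[transmission]\label{prop:transmit}
Let $\emptyset\ne D\subseteq C$ be bidirected-connected. There are a sign model
$\M$ and a function $g$ of the inputs of $D$ such that, for all small $t>0$,
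the models $\M$ and $\M[D,g]$ give different values to $P(y\mid w)$ at every
$(y,w)$.
\end{prop}
\begin{proof}
\emph{A chain from $D$ to $Y$.}
For each vertex of $S\setminus(Y\cup W)$ choose one outgoing edge in
$\G^\circ$. The chosen edges form a forest whose trees are directed towards
their roots, and the roots are the vertices of $Y\cup W$. Since $D\subseteq C$,
there is a sequence of trees $B_0,\dots,B_n$, with roots $r_0,\dots,r_n$, such
that $B_0$ meets $D$, $r_n\in Y$, and $B_{l-1}$ is joined to $B_l$ by an edge
$e_l$ of $\G^\circ$ for $1\le l\le n$. Call the edges $e_l$ \emph{links}.
Choose the forest and the sequence together so that $n$ is as small as
possible. Then the $B_l$ are distinct, only $B_0$ meets $D$, and only $B_n$
meets $Y$. Moreover:
\begin{quote}
$(*)$ If a link is a directed edge $i\to j$, then no vertex of $D$ and no end
of another link has a directed path to $i$ in the forest, even of length zero.
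\end{quote}
Suppose $k$ were such a vertex. The tree containing $k$ and $i$ is not $B_n$,
which misses $D$ and touches only one link. So $i\notin Y$. Also $i\notin W$,
because $i$ has a child in $\G^\circ$. We may therefore replace the forest edge
out of $i$ by $i\to j$. This moves $k$ into the tree of $j$, and the former
tree of $i$ can be dropped from the sequence, contradicting minimality.

\emph{The model.}
Place a fair hidden sign $K_l$ on each bidirected link $e_l$. Let $\mu_i$ be
the product of the inputs that $i$ receives along forest edges and links, an
empty product being $1$. Define $\M$ by
\[
 V_i=N_i\,\mu_i\qquad(i\in V),
\]
where the errors $N_i$ are independent signs. We take $N_i$ to be fair if
$i\in D$ or if $i$ is the tail of a directed link $e_l$; in the latter case we
also denote it by $K_l$. All other $N_i$ have mean $1/2$. No edge out of $A$ is
read, so $V(a^\pi)=V$ in $\M$.

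Each root variable is a product of errors and hidden signs. A factor can pass
from one tree to another only through the tail of a directed link. So by
$(*)$ the fair signs $N_i$ $(i\in D)$ and $K_1,\dots,K_n$ are distinct, and
they occur in the root variables as follows:
\begin{itemize}
\item $N_i$, for $i\in D$, occurs once in the root of its own tree and in no
other root;
\item $K_l$ occurs once in each of $r_{l-1}$ and $r_l$ and in no other root.
\end{itemize}

\emph{The effect of the perturbation.}
Let $g=2^{-|D|}\prod_{i\in D}\mu_i$ and $\sigma=\prod_{i\in D}N_i$. For
$i\in D$ we have $p_i=1/2$, so $\chi_D\,g=\prod_{i\in D}(v_i\mu_i)\,p_i$. Since
$V_i\mu_i=N_i$, equations \eqref{eq:P} and \eqref{eq:perturb} show that passing
to $\M[D,g]$ adds $t\Delta(y,w)$ to $P(y,w)$, where
\[
 \Delta(y,w)=\E_{\M}\bigl[\sigma\,\I\{Y=y,\,W=w\}\bigr].
\]

Let $R$ consist of $r_0,\dots,r_n$ and the roots of all trees that meet $D$.
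For $T\subseteq R$, the mean of $\sigma\chi_T(V)$ is nonzero exactly when every
fair sign occurs in it an even number of times. For the $N_i$ with $i\in D$,
this says that $T$ contains the root of every tree meeting $D$, including
$r_0$. For $K_l$, it says that $T$ contains both or neither of $r_{l-1},r_l$.
So the mean vanishes unless $T=R$, in which case it is some $c>0$.

The roots in $R'=(Y\cup W)\setminus R$ belong to trees that miss $D$ and touch
no link, so $V_{R'}$ is independent of $(\sigma,V_R)$. Using
$\I\{V_R=v_R\}=2^{-|R|}\sum_{T\subseteq R}\chi_T(v)\chi_T(V)$, with
$v_{Y\cup W}=(y,w)$, we obtain
\[
 \Delta(y,w)=c\,2^{-|R|}\,\chi_R(v)\,p(v_{R'}).
\]
This is never zero, and it sums to zero over $y$ because $r_n\in R\cap Y$. Thus
every $P(y,w)$ changes and no $P(w)$ does.
\end{proof}

\section{Identification of Conditional PSEs}\label{sec:main}

The theorem of \cite{msr} is stated in terms of the maximal exchangeable subset
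of $W$. We first check that this is our set $Z$.

\begin{cor}\label{cor:maximal}
$Z$ is the unique maximal exchangeable subset of $W$.
\end{cor}
\begin{proof}
$Z$ is exchangeable by Proposition~\ref{prop:cancel}. Suppose $Z'\subseteq W$
contains a vertex $j\in C$. Proposition~\ref{prop:transmit} with $D=\{j\}$
gives two models with positive mechanisms that differ only in the mechanism of
$j$ and disagree on the left side of \eqref{eq:exchange}. They agree on the
right side, where $j$ is intervened on. So $Z'$ is not exchangeable.
\end{proof}

We can now prove Theorem~2 of \cite{msr}, which is the equivalence of (i) and
(ii) below.

\begin{thm}\label{thm:main}
Let $Z$ be the maximal exchangeable subset of $W$. The following are
equivalent.
\begin{enumerate}
\item[(i)] $p(Y(a^\pi)\mid W(a^\pi))$ is identified.
\item[(ii)] $p(Y(a^\pi,z),(W\setminus Z)(a^\pi,z))$ is identified.
\item[(iii)] No district of $C$ is recanting or has a hedge.
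\end{enumerate}
If they fail, there are two models with the same strictly positive $p(V)$ that
disagree on $P(y\mid w)$ at every $(y,w)$.
\end{thm}
\begin{proof}
Assume (iii). Since a district $D$ of $C$ is not recanting and misses $A$, its
factor in \eqref{eq:joint} is $Q_D$ evaluated with each treatment set to the
one value it sends to $D$. Proposition~\ref{prop:tian} gives (ii). Next, (ii)
implies (i) because $Z$ is exchangeable.

Now suppose (iii) fails at a district $D$, and take $\M$ and $g$ from
Proposition~\ref{prop:transmit}. Define $F$ and $h$ as follows.
\begin{itemize}
\item If $D$ is recanting, with conflicting edges $e,e'$, put
\[
 F=D,\qquad h=g\cdot\I\{x_e=x_{e'}\}.
\]
\item Otherwise let $F$ be a hedge over $D$. For each $i\in F\setminus D$ choose
an edge $e(i)$ from $i$ to a child in $F$, and put
\[
 h=g\prod_{i\in F\setminus D}x_{e(i)}\;p_i(x_{e(i)}\mid x_i,u_i).
\]
\end{itemize}
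In both cases $h$ is a function of the inputs of $F$. Let $\M_1=\M[D,g]$ and
$\M_2=\M[F,h]$, with the same small $t$.

\emph{The observed distributions agree.} At $x=x(v)$ we have $x_e=x_{e'}$ in
the first case and $x_{e(i)}=v_i$ in the second. As $v_i^2=1$, in both cases
\[
 \chi_F\,h=\chi_D\,g\prod_{i\in F\setminus D}p_i .
\]
So \eqref{eq:perturb} with $T=V$ gives the same $p(V)$ for $\M_1$ and $\M_2$.

\emph{The intervention removes the second perturbation.} In the first case
$h=0$ at $x=x^\pi(v)$. In the second case $F\not\subseteq S$, because $D$ is a
district of $S$ and $F\supsetneq D$ is bidirected-connected. Either way,
\eqref{eq:P} and \eqref{eq:perturb} with $T=S$ show that $\M_2$ has the same
$P(y,w)$ as $\M$.

By Proposition~\ref{prop:transmit}, $\M_1$ and $\M_2$ therefore disagree on
every $P(y\mid w)$, and (i) fails.
\end{proof}

It remains to match the theorem with PS-IDC, which Algorithm~\ref{alg} restates
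in terms of $\G$. Line~2 is the Rule~2 test. In \cite{msr} it is carried out in
a single world intervention graph of $\G^e$. That gives the same answer,
because there the fixed nodes block all paths and the random treatment copies
are leaves. Lines 3--5 are the subroutine PS-ID followed by
normalization.\footnote{PS-ID is phrased in \cite{msr} in terms of
\emph{intrinsic} sets. A bidirected-connected set $D$ is intrinsic if $V$ can
be reduced to $D$ by repeatedly removing a vertex that has no proper descendant
in its own district of the current induced subgraph. This is equivalent to
having no hedge. If $F$ is a hedge, the first vertex of $F\setminus D$ to be
removed would have a child in its own district. Conversely, suppose the removal
of vertices outside $D$ gets stuck at $F\ne D$. Then every vertex of
$F\setminus D$ has a child in $F$. Also $F$ has only one district, since the
last vertex of any district not containing $D$ could be removed.}

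\begin{algorithm}[ht]
\caption{PS-IDC \cite{msr}}\label{alg}
\begin{algorithmic}[1]
\State Set $Z'=\emptyset$.
\State While some $j\in W\setminus Z'$ is m-separated from $Y$ given
$W\setminus(Z'\cup\{j\})$, in $\G$ with the directed edges out of
$A\cup Z'\cup\{j\}$ deleted, add $j$ to $Z'$.
\State Let $Y^*$ be the set of ancestors of $Y\cup(W\setminus Z')$ in the
subgraph of $\G$ induced by $V\setminus(A\cup Z')$.
\State If a district of $Y^*$ is recanting or has a hedge, \textbf{fail}.
\State Otherwise \textbf{return} the right side of \eqref{eq:joint}, with $Y^*$
in place of $C$ and the kernels computed by Proposition~\ref{prop:tian},
divided by its sum over $y$.
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:complete}
Algorithm~\ref{alg} returns $P(y\mid w)$ if it is identified, and fails
otherwise.
\end{thm}
\begin{proof}
We show that, as long as $Z'\subseteq Z$, a vertex $j$ passes the test in
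line~2 exactly when $j\notin C$. Recall that a path is m-connecting if its
non-colliders are outside the conditioning set and its colliders are ancestors
of that set.

An m-connecting path from $j$ to $Y$ uses no directed edge out of the
conditioning set, hence none out of $A\cup W$. Each of its vertices has a
directed path to $Y\cup W$ in the test graph. Stopping that path at its first
vertex in $Y\cup W$ shows that the vertex is in $S$. So the m-connecting path
lies in $\G^\circ$, and $j\in C$.

Conversely let $j\in C$. Consider walks in $\G^\circ$ that go from $j$
backwards along directed edges, then along an arbitrary middle section, and
then forwards along directed edges to $Y$. Choose one with the shortest middle
section and, subject to that, the least total length. It is a path. Its
non-colliders have children in $\G^\circ$, so they are not in $W$. Its
colliders are interior to the middle section, so by minimality they are not
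ancestors of $Y\cup\{j\}$ in $\G^\circ$. As they lie in $C$, they are ancestors
of $(W\cap C)\setminus\{j\}$. The path is therefore m-connecting.

Hence the loop ends with $Z'=Z$. A directed path to $Y\cup(W\setminus Z)$ that
avoids $A\cup Z$, stopped at its first vertex in $Y\cup W$, lies in $\G^\circ$
and ends in $C$. Every vertex of $C$ has such a path. So $Y^*=C$, and the claim
follows from Theorem~\ref{thm:main} and Proposition~\ref{prop:cancel}.
\end{proof}

As an example, take the graph of \cite[Fig.~1(a)]{msr}, with the baseline
covariate renamed $W$. Its edges are $W\to A\to M\to Y$, $A\to Y$ and
$M\leftrightarrow W\leftrightarrow Y$, and the query is
$p(Y(a,M(a'))\mid W)$ with $a\ne a'$. The district $D=\{W,M,Y\}$ is recanting.
The forest has the single edge $M\to Y$, no links are needed, and $\sigma=WY$.
The two models give $P(y\mid w)=(1+twy)/2$ and $P(y\mid w)=1/2$.

For an example in which the chain runs through the hedge, take
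$Y\to W_1\gets M\to W_2$, $W_1\to W_2\gets A$ and
$W_1\leftrightarrow A\leftrightarrow W_2$. Here $D=\{W_2\}$ has the hedge
$\{W_1,A,W_2\}$. We may use the trees $\{M,W_2\}$, $\{W_1\}$, $\{Y\}$ and the
links $M\to W_1$ and $Y\to W_1$. The two models give
$P(y\mid w)=1/2+t\,yw_1w_2/4$ and $P(y\mid w)=1/2$. The fact that $W_1$ lies on
both structures calls for no special treatment.

\section{Conclusion}

We have derived the completeness of PS-IDC from two elementary facts. A
bidirected-connected set can add to its kernel a small multiple of its parity
times any function of its inputs. And, in a suitable model, such a change to a
district of $C$ alters the joint distribution of outcomes and conditioning
variables while preserving the distribution of the latter. A hedge and a
recanting district each offer a second way to make the same change to the
observed data, one that the intervention undoes. Taking $a=a'$ gives the
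completeness of IDC \cite{idc}, and taking $W=\emptyset$ gives the
unconditional criteria of \cite{id,recant} for identification from $p(V)$, in
each case with strictly positive counterexamples.

\end{document}
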